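\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A short proof of the converse theorem for universal classification of finite-length sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal classifier is shown two sequences of length $N$ and must tell whether they come from one stationary source or from two sources that are far apart in normalized $\ell$-th order divergence.

Ziv, following Wyner and Ziv, gave a converse theorem for sources of vanishing memory and rate at most $R$: every classifier fails when $N\le 2^{(R-\epsilon)\ell}$. The proof rests on a packing lemma for cyclic sets of words.

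We give a short, self-contained proof. Words from a random dictionary are written at random places on a background of zeros, and noise is added. One counting estimate bounds the rate of these sources and, together with Hoeffding's inequality, separates them from one another. Their mixing property is immediate.

\medskip\noindent
{\bf Index terms:} universal classification, converse theorem, random coding.
\end{abstract}

\section{Introduction, notation and definitions}

Suppose that two strings of $N$ letters are produced by unknown sources, and that we must decide from the strings whether the sources coincide. The converse theorem of Ziv [1, Theorem 1], which is modelled on that of Wyner and Ziv [2, Theorem 6], gives a length below which this cannot be done. That theorem is our subject. The particular classifiers that [1] proposes for longer strings are not treated here.

The alphabet is $\bfA=\{0,\dots,A-1\}$, $A\ge2$, and strings are added letter by letter modulo $A$. We write $z_i^j$ for $z_i,\dots,z_j$. If $P$ is the law of a process $(X_t)_{t\in\mathbb Z}$, then $P(z)=P[X_1^n=z]$ for $z\in\bfA^n$, and $P(E)=P[X_1^n\in E]$ for $E\subseteq\bfA^n$. The base of $\log$ is 2, and $h$ is the binary entropy function.

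As in [1], the class $M=M_{k_0,\alpha,\beta,\delta,\ell,R}$ consists of the stationary ergodic laws $P$ that satisfy three conditions.
\begin{itemize}
\item[A)] {\it Positive transitions.} Given $(X_t)_{t\ne1}$, each value of $X_1$ has conditional probability at least $\delta$.
\item[B)] {\it Strong mixing.} If $k\ge k_0$, and the events $F\in\sigma(X_{-\infty}^0)$ and $G\in\sigma(X_k^\infty)$ have positive probability, then $1/\beta\le P(G)/P(G|F)\le\beta$.
\item[C)] {\it Rate.} The probability $P\{z\in\bfA^n:P(z)\le2^{-nR}\}$ is at most $\alpha$ for all $n\ge\ell$, and at most $1/n$ for all $n\ge n_0$. Here $n_0$ is independent of $P$, and we shall take $n_0=\ell$.
\end{itemize}

The plan of the proof is that of [1] and [2]: find more well-separated sources in $M$ than there are strings of length $N$. The difficulty lies in finding them. The construction in [1], which is attributed there to [2, Appendix II], starts from a lemma on cyclic sets of binary words at large Hamming distance [2, Lemma A1]. A word is repeated at least $\ell$ times and extended by a random number of letters. Such blocks are then concatenated, given a random phase, and dithered. We know of no later simplification.

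We keep the dithering and the final count, and replace the rest. Our words are unstructured, and guard spaces of zeros ensure that a short window never meets two of them. Consequently each source has a small set of strings that carries all but an exponentially small part of its probability, with an exponent as large as we please. This set gives both Condition C and the separation. No distance property of the words is needed. The source is a sliding-block function of an i.i.d.\ sequence, so neither a random phase nor a mixing estimate is needed.

Two further ingredients are borrowed. Obtaining doubly exponentially many distinguishable laws from collections of codewords is the idea behind the identification codes of Ahlswede and Dueck [3]. The rule by which we place the words is a one-sided, discrete form of Mat\'ern's hard-core thinning [4].

Apart from textbook facts, we use only Hoeffding's inequality [5]: if $\xi_1,\dots,\xi_K$ are i.i.d.\ with values in $[0,1]$ and mean $\mu$, then
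\begin{equation}\label{hoeff}
\Pr\Big[\frac1K\sum_{k=1}^K\xi_k\le\mu-t\Big]\le e^{-2Kt^2}\qquad(t>0).
\end{equation}

\section{The KL fidelity function and the classification error}

The fidelity function is
$$
D_{KL,n}(Q\|P)=\frac1n\sum_{z\in\bfA^n}Q(z)\log\frac{Q(z)}{P(z)} .
$$
Apply the log-sum inequality to a nonempty set $E\subseteq\bfA^n$ and to its complement. Since $h\le1$, this gives
\begin{equation}\label{logsum}
nD_{KL,n}(Q\|P)\ \ge\ Q(E)\log\frac1{P(E)}-1 .
\end{equation}

A classifier is a map $f_c:\bfA^N\times\bfA^N\times M\to\{0,1\}$. The value $f_c(\bfX,\bfY,Q)=0$ announces that $\bfX$ and $\bfY$ have the same source. The last argument is the law of $\bfY$. A universal classifier ignores it, but the converse will hold even when it is disclosed.

Let $\hat M=\{P_1,P_2,\dots\}\subset M$. Draw an $N$-sequence $\bfX$ from $P_i$, and an $N$-sequence $\bfY_j$ from each $P_j$, all independently. Following [1, Eqs.~(2), (3)], put
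\begin{multline}\label{err}
\lambda_{N,n}(P_i,\hat M,f_c,\Delta)=\Pr\big[\,f_c(\bfX,\bfY_i,P_i)=1,\ \text{ or}\\
f_c(\bfX,\bfY_j,P_j)=0\text{ for some $j$ with }D_{KL,n}(P_j\|P_i)\ge\Delta\,\big],
\end{multline}
and let $\lambda_{N,n}(\hat M,f_c,\Delta)$ be the supremum of (\ref{err}) over $i$. The words ``for some $j$'' stand inside the probability, as they do in [1]. If errors were counted for one $j$ at a time, tossing a coin would already achieve $1/2$.

\section{Statement and proof of the results}

There is no admissible length $N$ when $R<\epsilon$, so we assume $\epsilon\le R$. Write
$$
N_1=\lceil2^{(R-\epsilon)\ell}\rceil .
$$

\begin{theorem}
Let $0<\alpha<1$, $\Delta>0$ and $0<\epsilon\le R\le\log A$. There are $\delta_0>0$ and $\ell_0$ with the following property. Whenever $0<\delta<\delta_0$, $\ell\ge\ell_0$, $k_0\ge6\ell$ and $\beta>1$, there is a finite class $\hat M=\{P_1,\dots,P_m\}\subset M$ with
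\begin{equation}\label{sep}
D_{KL,\ell}(P_j\|P_i)\ge\Delta\qquad\text{for all }i\ne j,
\end{equation}
such that, for every $N\le N_1$ and every classifier $f_c$,
\begin{itemize}
\item[(a)] $\lambda_{N,\ell}(\hat M,f_c,\Delta)\ge1-A^{-N_1}$;
\item[(b)] $\lambda_{N,\ell}(\hat M,f_c,\Delta)=1$ if $f_c$ is given the law of $\bfY$ in place of $\bfY$, that is, if $f_c(x,y,Q)$ does not depend on $y$.
\end{itemize}
\end{theorem}

The conclusion is written in [1] both as $\lambda\approx1$ and as $\lambda=1$, and $k_0$ is left unspecified. After the proof we show that, with random test sequences, exact equality for all classifiers is false on any one finite class and true on a countable one. We also explain why $k_0$ has to grow with $\ell$.

\paragraph{Proof of Theorem 1.}
Put $\gamma=\epsilon/3$ and $L=24(\Delta+1)$. Choose $\rho\in(0,1/2)$ with $h(\rho)+\rho\log A\le\gamma$, and define $\delta_0$ and $K$ by
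$$
A\delta_0^{\,\rho}=2^{-L},\qquad K=\Big\lfloor\frac{2^{(R-2\gamma)\ell}}{4\ell}\Big\rfloor .
$$
In particular $A\delta_0\le2^{-L}$. Since $N_1\le2\cdot2^{(R-3\gamma)\ell}$, we can choose $\ell_0$ so that for all $\ell\ge\ell_0$,
\begin{equation}\label{large}
K\ge32N_1\ln A,\qquad 2^{-L\ell}+2^{-\gamma\ell}\le\min\{\alpha,\,1/\ell,\,1/4\}.
\end{equation}

\paragraph{Construction of the sources.}
A {\it dictionary} is any list $C=(w(1),\dots,w(K))$ of words in $\bfA^{2\ell}$. Take independent random variables $B_t,J_t,W_t$, $t\in\mathbb Z$, where
\begin{itemize}
\item $B_t=1$ with probability $1/(4\ell)$, and $B_t=0$ otherwise;
\item $J_t$ is uniform on $\{1,\dots,K\}$;
\item $W_t$ equals each nonzero letter with probability $\delta$, and is $0$ otherwise.
\end{itemize}
Call $t$ a {\it start} if $B_t=1$ and $B_{t-1}=\dots=B_{t-4\ell+1}=0$. Distinct starts are at least $4\ell$ apart, and each $t$ is a start with probability
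\begin{equation}\label{start}
\frac1{4\ell}\Big(1-\frac1{4\ell}\Big)^{4\ell-1}\ge\frac1{4e\ell}>\frac1{12\ell}.
\end{equation}
Set $U_t^{t+2\ell-1}=w(J_t)$ for every start $t$, and let $U$ be $0$ in all remaining positions. Thus successive words are separated by at least $2\ell$ zeros. The source $P_C$ is the law of
$$
X_t=U_t+W_t .
$$

\begin{lemma}
For every dictionary $C$ and every $n\ge\ell$ there is a set $T_n\subseteq\bfA^n$ with
\begin{equation}\label{typ}
|T_n|\le2^{(R-\gamma)n},\qquad P_C(\bfA^n\setminus T_n)\le2^{-Ln}.
\end{equation}
Moreover, $P_C\in M$.
\end{lemma}

\noindent{\it Proof.}
A window of $2\ell$ letters of $U$ meets at most one word, in one of $4\ell-1$ relative positions. It therefore takes at most $(4\ell-1)K+1\le2^{(R-2\gamma)\ell}$ values. The interval $[1,n]$ is covered by $\lceil n/(2\ell)\rceil\le n/\ell$ such windows. Hence the set $S_n$ of possible values of $U_1^n$ has at most $2^{(R-2\gamma)n}$ elements.

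Let $V_n$ be the set of $n$-strings with at most $\rho n$ nonzero letters. Then
$$
|V_n|\le2^{h(\rho)n}A^{\rho n}\le2^{\gamma n},\qquad
\Pr[W_1^n\notin V_n]\le A^n\delta^{\rho n}\le2^{-Ln}.
$$
So $T_n=S_n+V_n$ satisfies (\ref{typ}).

Condition C follows from (\ref{large}) with $n$ in place of $\ell$, because
$$
P_C\{z\in\bfA^n:P_C(z)\le2^{-nR}\}\le2^{-Ln}+|T_n|2^{-nR}\le2^{-Ln}+2^{-\gamma n}.
$$
The letter $X_t$ is a fixed function of the i.i.d.\ triples $(B_s,J_s,W_s)$, $t-6\ell<s\le t$. Thus $X$ is stationary and ergodic, and $X_{-\infty}^0$ is independent of $X_{6\ell}^\infty$, which gives Condition B. Finally, given $U$ and $(W_t)_{t\ne1}$, each value of $X_1$ has probability $\delta$ or $1-(A-1)\delta\ge\delta$. These data determine $(X_t)_{t\ne1}$, so averaging gives Condition A.
\done

\begin{lemma}
Fix a dictionary $C$, and let the $K$ words of $C'$ be independent and uniform on $\bfA^{2\ell}$. Then
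$$
\Pr\big[D_{KL,\ell}(P_{C'}\|P_C)<\Delta\big]\le e^{-K/8}.
$$
\end{lemma}

\noindent{\it Proof.}
Let $E=\bfA^\ell\setminus T_\ell$, where $T_\ell$ is the set that Lemma 1 assigns to $C$. For $w\in\bfA^{2\ell}$ put
$$
g(w)=\frac1{\ell+1}\sum_{s=0}^{\ell}\Pr\big[w_{s+1}^{s+\ell}+W_1^\ell\in E\big]\in[0,1].
$$
A uniform string stays uniform when independent noise is added. Hence the mean of $g$ over $\bfA^{2\ell}$ is $|E|/A^\ell\ge1-2^{-\gamma\ell}\ge3/4$. By (\ref{hoeff}), the average $\bar g$ of $g$ over the words of $C'$ is at least $1/2$, except with probability at most $e^{-K/8}$.

Fix a $C'$ with $\bar g\ge1/2$. The events ``$1-s$ is a start'', $0\le s\le\ell$, are disjoint, and they are independent of $J$ and $W$. On the $s$-th of them, $U_1^\ell=w_{s+1}^{s+\ell}$ for a uniformly chosen entry $w$ of $C'$. By (\ref{start}),
$$
P_{C'}(E)\ge\frac{\ell+1}{12\ell}\,\bar g\ge\frac1{24}.
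$$
But $P_C(E)\le2^{-L\ell}$, so (\ref{logsum}) gives $D_{KL,\ell}(P_{C'}\|P_C)\ge L/24-1/\ell\ge\Delta$.
\done

\paragraph{Choice of $\hat M$ and the final count.}
Draw $m=A^{2N_1}$ dictionaries independently and uniformly. By Lemma 2 and (\ref{large}), the probability that their sources violate (\ref{sep}) is at most $m(m-1)e^{-K/8}<1$. Fix an outcome that satisfies (\ref{sep}), and call the resulting class $\hat M$. It lies in $M$ by Lemma 1.

Now fix arbitrary values $y_1,\dots,y_m$ of the test sequences. By (\ref{err}) and (\ref{sep}), a value $x$ of $\bfX$ avoids an error under $P_i$ exactly when
$$
\{j:f_c(x,y_j,P_j)=0\}=\{i\}.
$$
Each $x\in\bfA^N$ does so for at most one $i$. Hence, for all but at most $A^N$ indices $i$, {\it every} $x$ produces an error. The law of $(\bfY_1,\dots,\bfY_m)$ does not depend on $i$, and averaging over it yields
$$
\frac1m\sum_{i=1}^m\lambda_{N,\ell}(P_i,\hat M,f_c,\Delta)\ge1-\frac{A^N}{m}\ge1-A^{-N_1}.
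$$
This proves (a). If $f_c$ does not depend on $y$, neither does the exceptional set of indices. Each of the other indices has error probability $1$, and there are at least $m-A^N>0$ of them. This proves (b).
\done

\paragraph{On exact equality.}
The bound in (a) cannot be replaced by $1$ on a finite class. Indeed, take the classifier that outputs $0$ exactly when $x=y$. It makes no error if $\bfX=\bfY_i=0^N$ and $\bfY_j=1^N$ for all $j\ne i$, and this event has positive probability by Condition A.

Equality does hold for the supremum over finite classes, and for a countable class. The reason has nothing to do with the length $N$.

\begin{proposition}
Take $\delta$, $\ell$ and $\beta$ as in Theorem 1, and any $k_0\ge1$. There are $P,Q_1,Q_2,\ldots\in M$ such that, for every $N$ and every classifier that sees only the two sequences,
$$
\lambda_{N,\ell}(\{P,Q_1,\dots,Q_r\},f_c,\Delta)\ge1-(1-\delta^N)^r .
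$$
On the whole class $\{P,Q_1,Q_2,\dots\}$ the error therefore equals $1$.
\end{proposition}

\noindent{\it Proof.}
Let $P$ be the law of $(W_t)$. Take distinct $\delta_1,\delta_2,\ldots\in[\delta,\delta_0)$, and let $Q_j$ be the law of $(1+W_t)$ with $\delta_j$ in place of $\delta$. These i.i.d.\ laws are in $M$, by the proof of Lemma 1 with $U$ constant. By (\ref{logsum}) with $E=\{1\}$,
$$
D_{KL,\ell}(Q_j\|P)=D_{KL,1}(Q_j\|P)\ge L/2-1\ge\Delta .
$$
Draw $\bfX$ from $P$ and condition on $\bfX=x$. If $f_c(x,y)=1$ for all $y$, an error is certain. Otherwise $f_c(x,y)=0$ for some $y$, and each $Q_j$ independently produces this $y$ with probability at least $\delta^N$.
\done

Proposition 1 merely exploits many near-copies of one source, and the argument fails once the law of $\bfY$ is disclosed. This is why Theorem 1 is stated for pairwise separated sources, and for classifiers that may know that law.

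\paragraph{On the length of the memory.}
The sources of [1] are built from blocks of at least $\ell^2$ letters, whereas ours have memory at most $6\ell$. For fixed $\beta,\delta,\Delta$ and $\epsilon<R$, no class that satisfies (\ref{sep}) and has more than $A^{N_1}$ members can have $k_0=o(\ell)$.

To see this, put $c=\log\beta+k_0\log(1/\delta)$, and let $P\in M$ and $u,v$ be strings. By Condition A, leaving the first $k_0$ letters of $v$ unspecified (all of them, if $v$ is shorter) multiplies each of $P(v)$ and $P(uv)$ by a factor between $1$ and $\delta^{-k_0}$. Condition B then gives
$$
|\log P(uv)-\log P(u)-\log P(v)|\le c .
$$
Let $b=\lfloor(4c+2)/\Delta\rfloor+1$. If $k_0=o(\ell)$, then $b=o(\ell)$, and we may assume $b\le\ell$. Suppose that $P,Q\in M$ agree to within a factor $2$ on every $b$-string, and hence on every shorter string. Cutting an $\ell$-string into at most $2\ell/b$ such pieces gives
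$$
D_{KL,\ell}(Q\|P)\le2(2c+1)/b<\Delta .
$$
Every $b$-string has probability between $\delta^b$ and $1$. A class that satisfies (\ref{sep}) therefore has at most $(1+b\log(1/\delta))^{A^b}$ members, which is less than $A^{N_1}$ for large $\ell$.

\begin{thebibliography}{9}

\bibitem{1} J. Ziv, ``On the optimality of universal classifiers for finite-length individual test sequences,'' arXiv:0909.4233, 2009; version dated November 5, 2011.

\bibitem{2} A. D. Wyner and J. Ziv, ``Classification with finite memory,'' {\it IEEE Trans. Inf. Theory}, vol.~42, no.~2, pp.~337--347, March 1996. (Our account of its proof follows [1].)

\bibitem{3} R. Ahlswede and G. Dueck, ``Identification via channels,'' {\it IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, January 1989.

\bibitem{4} B. Mat\'ern, {\it Spatial Variation}, 2nd ed., Lecture Notes in Statistics, vol.~36, Springer, 1986.

\bibitem{5} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\it J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, March 1963.

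\end{thebibliography}

\end{document}
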